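# WHY DOES A STEERING DIRECTION NEED SO MANY SAMPLES?

Claude

*Autonomous unpublished manuscript*

## Abstract

A steering direction is often estimated by normalizing an average of activation differences. Recent work determines, at fixed confidence and up to constants, how many independent observations locate this direction to a given angle under a covariance bound. Its lower bound passes through Gaussian divergences, Assouad's method, and a conversion from expected loss to failure probability. Are these steps needed? We prove the full theorem without them. The direction is encoded in signs that the sample seldom reveals. Reversing all unrevealed signs moves the target but leaves the sample unchanged, so one report cannot serve both targets. The lower bound then takes one inner product, one variance, and a union bound. The constants are explicit, and the same argument proves the companion theorem for template sampling.

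## 1 Introduction

Steering vectors are built from finitely many examples, so their directions carry sampling error. Anonymous (2027, Thm. 1) quantifies this error for observations in $\mathbb R^d$ whose mean has length $a$ and whose covariance is at most $\sigma^2I_d$. At fixed confidence, angular precision $\varepsilon$ takes on the order of $\sigma^2d/(a^2\sin^2\varepsilon)$ observations, even when the direction is already known to within a constant multiple of $\varepsilon$. Sufficiency is a short application of Markov's inequality. Can necessity be made as short?

The original proof of necessity has five stages. It computes Kullback–Leibler divergences on a Gaussian hypercube, converts them into testing errors, and sums these into a bound on expected loss. It then rounds the estimator to the hypercube to obtain a probability bound, and passes through a theorem about procedures that may abstain.

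We replace these stages by a pairing. The covariance class contains laws whose coordinates are usually zero and occasionally large. Under such laws, a small sample typically leaves most coordinates unobserved. We pair each target with the one that has the opposite sign in every unobserved coordinate. Rare large values are an established source of lower bounds (Devroye et al., 2016; Cherapanamjeri et al., 2022). The pairing removes the posterior and concentration calculations that accompany them in the closest multivariate proof (Sec. 4).

**Contributions.**

- **The sample-size theorem has a short elementary proof.** Both bounds are proved from first principles, in every dimension $d\ge2$, for procedures that may randomize or abstain (Thm. 1; the whole proof is Appendices A.1–A.2).
- **The same pairing covers Gaussian noise and shared templates.** It gives the second main theorem of Anonymous (2027), also with explicit constants (Thm. 2; Appendix B).

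## 2 Setup and Motivation

We recall the estimation problem and then illustrate the proof with two examples.

### 2.1 Preliminaries and Setup

**Local population setting.** The definitions are those of Anonymous (2027, Sec. 4). Fix $d\ge2$, a magnitude $a>0$, and a unit vector $u_0\in\mathbb R^d$. For unit vectors, write $\angle(u,v):=\arccos(u^\top v)$. Each observation has mean $au$, where the unknown direction $u$ lies in the cap

$$\mathcal U_\varepsilon:=\{u\in\mathbb S^{d-1}:\angle(u,u_0)\le K\varepsilon\}.$$

**Required sample size.** A procedure knows $a$, $u_0$, and the covariance parameters, and it may randomize. It *succeeds* when it reports a unit vector within angle $\varepsilon$ of $u$. Abstaining is a failure. The *required sample size* is the smallest positive number of independent units from which a single procedure succeeds with probability at least $1-\delta$ under all laws in the class.

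### 2.2 Motivating Examples

**One hidden sign.** Take $m$ observations in the plane, and let $v$ be a unit vector perpendicular to $u_0$. Let $\xi$ equal $4m$ with probability $1/(4m)$ and zero otherwise, so that $\mathbb E\xi=1$. The two laws of

$$W=a\cos(2\varepsilon)\,u_0\pm a\sin(2\varepsilon)\,\xi v$$

have mean directions $4\varepsilon$ apart. With probability at least $3/4$, all $m$ copies of $\xi$ vanish and the sign has no effect on the sample. Hiding the sign costs a variance of order $ma^2\sin^2\varepsilon$.

**Many hidden signs.** Spreading the same tilt over $d-1$ independent coordinates divides the variance of each by $d-1$. This is where the dimension enters the theorem. Some signs will now be revealed, but on average at most a quarter of them. Reversing the others gives a distant target that would have produced the same sample.

## 3 Theoretical Limits on Directional Precision

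Anonymous (2027) states the two theorems below for some universal constants $c>0$, $K\ge1$, $\delta_0\in(0,1)$, and $0<\varepsilon_{\max}\le\pi/(4K)$. We prove them with

$$K=2,\qquad \delta_0=1/4,\qquad \varepsilon_{\max}=\pi/8.$$

The value $c=1/16$ works in the first theorem, and $c=1/64$ works in both.

### 3.1 Independent Observations

**Theorem 1 (Precision under a covariance bound).** *Let $K=2$, $0<\delta<1/4$, $0<\varepsilon\le\pi/8$, and $\sigma>0$. Let $\mathcal P_\varepsilon$ be the class of all laws with mean $au$ for some $u\in\mathcal U_\varepsilon$ and covariance $\preceq\sigma^2I_d$. The required sample size $m_\star$ for iid sampling from $\mathcal P_\varepsilon$ satisfies*

$$\max\left\{1,\frac{\sigma^2(d-1)}{16\,a^2\sin^2\varepsilon}\right\}\le m_\star\le\left\lceil\frac{\sigma^2d}{\delta a^2\sin^2\varepsilon}\right\rceil.\tag{1}$$

Below the lower threshold, no procedure can guarantee a success probability above $3/4$. Appendix A shows this using finitely supported laws, with no separate treatment of small dimensions.

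### 3.2 Independent Templates

Now suppose that each of $T$ templates supplies $m$ examples,

$$z_{it}=au+\eta_t+e_{it}.$$

The template effects $\eta_t$ are iid and centered, with covariance $\Sigma_b\succ0$. The errors $e_{it}$ are iid and centered, with covariance $\Gamma\succeq0$, and are independent of the effects. The class contains all such laws with $u\in\mathcal U_\varepsilon$.

**Theorem 2 (Precision under template sampling).** *Take $K,\delta,\varepsilon$ as in Thm. 1 and fix $m\ge1$. Let $B_0$ have orthonormal columns spanning $u_0^\perp$, and put*

$$S:=\Sigma_b+\Gamma/m,\qquad b:=\frac{B_0^\top Su_0}{u_0^\top Su_0},\qquad \tau:=\operatorname{tr}\big[(B_0^\top S^{-1}B_0)^{-1}\big].$$

*If $\|b\|\tan(2\varepsilon)\le1/2$, the required number $T_\star$ of templates satisfies*

$$\max\left\{1,\frac{\tau}{64\,a^2\sin^2\varepsilon}\right\}\le T_\star\le\left\lceil\frac{32\,\tau}{\delta a^2\sin^2\varepsilon}\right\rceil.\tag{2}$$

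The lower bound does not use the condition on $b$, and it holds already for Gaussian effects and errors. In that case a sign is hidden by the overlap of two normal densities (Appendix B).

## 4 Related Work

**Directional precision.** Both theorems are due to Anonymous (2027), as is the use of a hypercube of directions at a fixed angle from $u_0$. Our upper bounds are that paper's arguments in condensed form. The simplification lies in the lower bounds. Aimoldin et al. (2026) study a neighboring problem, regret in expected cosine for the direction of a Gaussian mean given side information.

**Gaussian lower bounds.** For an unconstrained mean, Ma et al. (2024, Prop. 10) combine Pinsker's inequality, Assouad's lemma, and a conversion from risk to quantiles. Duchi & Wainwright (2013, Cor. 5) obtain a probability bound directly, from a continuum Fano inequality and a mutual-information estimate. A third route uses Anderson's lemma (see Aden-Ali et al., 2026, Lemma 3.5). Each relies on a general inequality proved separately, and each would still have to be adapted to a spherical cap. Our proof of Thm. 1 uses no density, divergence, entropy, or volume.

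**Rare large values.** Devroye et al. (2016, Thm. 3.1) use scaled Bernoulli laws for lower bounds in one dimension. The closest multivariate argument we know is that of Cherapanamjeri et al. (2022, Lemma 5.2 of the arXiv version), who also avoid divergences by exploiting unobserved coordinates. Their laws are indexed by the subsets containing half of the coordinates. They bound the number of observed coordinates, compute the posterior on subsets, show that its membership indicators are negatively correlated, and apply Chebyshev's inequality to an overlap. We share their idea of hiding coordinates. With independent signs, the last three steps reduce to the single inner product in (4).

**Unseen labels.** Lower bounds in learning theory have long used labels that are absent from the sample (Ehrenfeucht et al., 1989). The usual no-free-lunch proof pairs labelings that differ at one unseen point (Shalev-Shwartz & Ben-David, 2014, Thm. 5.1), much as Assouad's method pairs neighboring vertices (Yu, 1997). Such pairs bound an expected loss. Reversing all unseen signs at once bounds the failure probability itself. This is a variant of the classical pairing, and we claim no priority for the device. Our contribution is the resulting proof of Thms. 1–2.

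## 5 Conclusion

The sample size needed for directional precision has an elementary explanation. With too few observations, the covariance bound leaves room to hide most of the signs that specify the direction. Two distant targets then produce the same data, and every procedure fails on one of them.

**Limitations and scope.** The rates are those of the original theorems, and we have not optimized the constants. As in the original, the two bounds match only at fixed $\delta$. They are worst-case statements and do not describe any particular distribution of activations.

## A Independent observations: Theorem 1

This appendix proves the pairing lemma and then both halves of Thm. 1.

### A.1 Auxiliary result

Put $k:=d-1$. Given mutually orthogonal $v_1,\dots,v_k\in u_0^\perp$ with $\sum_j\|v_j\|^2=1$, define

$$u_\theta:=\cos(2\varepsilon)\,u_0+\sin(2\varepsilon)\sum_{j=1}^k\theta_jv_j,\qquad\theta\in\{\pm1\}^k.\tag{3}$$

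Each $u_\theta$ is a unit vector at angle $2\varepsilon$ from $u_0$, so it lies in $\mathcal U_\varepsilon$.

**Lemma 3 (Reversing hidden signs).** *Suppose the data for target $u_\theta$ are a function of $\theta$ and a random seed $\omega$ whose law does not depend on $\theta$. Suppose that, for each $\omega$, this function uses only the signs $\theta_j$ with $j$ in a set $J(\omega)$, and that $\mathbb P\{j\in J\}\le1/4$ for every $j$. Then every procedure has success probability at most $3/4$ for some $\theta$.*

*Proof.* Include the procedure's own randomness in $\omega$. Fix $\omega$ and put $f:=\sum_{j\in J}\|v_j\|^2$. Pair each $\theta$ with the vector $\theta'$ obtained by reversing all signs outside $J$. The two give the same data and hence the same output. If this output succeeds for both, then $\angle(u_\theta,u_{\theta'})\le2\varepsilon$, so

$$\cos^2(2\varepsilon)\le\cos(2\varepsilon)\le u_\theta^\top u_{\theta'}=\cos^2(2\varepsilon)+(2f-1)\sin^2(2\varepsilon),\tag{4}$$

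which forces $f\ge1/2$. Thus, when $f<1/2$, the procedure succeeds for at most half of the sign vectors. Whatever the value of $f$, it therefore succeeds for a fraction at most $1/2+f$ of them. Since $\mathbb Ef\le1/4$, its success probability averaged over $\theta$ is at most $3/4$. □

### A.2 Proof of Theorem 1

*Necessity.* We have $m_\star\ge1$ by definition. Consider any sample size $1\le m\le\sigma^2k/(16a^2\sin^2\varepsilon)$, and take $\|v_j\|^2=1/k$ in (3). Let the $\xi_{ij}$ be independent, each equal to $4m$ with probability $1/(4m)$ and zero otherwise. They have mean $1$ and variance $4m-1$. The observations

$$W_i:=a\cos(2\varepsilon)\,u_0+a\sin(2\varepsilon)\sum_{j=1}^k\xi_{ij}\theta_jv_j,\qquad i=1,\dots,m,$$

are iid with mean $au_\theta$ and covariance

$$(4m-1)\,a^2\sin^2(2\varepsilon)\sum_jv_jv_j^\top\preceq\frac{16\,ma^2\sin^2\varepsilon}{k}\,I_d\preceq\sigma^2I_d.$$

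Their law therefore belongs to $\mathcal P_\varepsilon$. The sign $\theta_j$ enters the sample only if $\xi_{ij}\ne0$ for some $i$, which has probability at most $m/(4m)=1/4$. By Lemma 3, every procedure succeeds with probability at most $3/4<1-\delta$ under some law in the class. So this $m$ does not suffice.

*Sufficiency.* For a unit vector $u$,

$$\|x-u\|\le\sin\varepsilon\quad\Longrightarrow\quad x\ne0\ \text{ and }\ \angle(x/\|x\|,u)\le\varepsilon,\tag{5}$$

because squaring the hypothesis gives $2u^\top x\ge\|x\|^2+\cos^2\varepsilon\ge2\|x\|\cos\varepsilon$. Let $m$ be the right side of (1) and put $x:=(ma)^{-1}\sum_iW_i$. Report $x/\|x\|$, abstaining if $x=0$. Under every law in $\mathcal P_\varepsilon$,

$$\mathbb E\|x-u\|^2\le\frac{\sigma^2d}{ma^2}\le\delta\sin^2\varepsilon.$$

By Markov's inequality and (5), the report succeeds with probability at least $1-\delta$. □

### A.3 Scope and implications

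**Larger neighborhoods.** Enlarging the cap can only increase $m_\star$, and the upper bound never uses the cap. Hence (1) holds for every $K\ge2$.

**Directions up to sign.** Lemma 3 remains true if a report counts as successful when it lies within $\varepsilon$ of either $u$ or $-u$. Success for both members of a pair then gives $|u_\theta^\top u_{\theta'}|\ge\cos(2\varepsilon)$. Since $u_\theta^\top u_{\theta'}\ge\cos(4\varepsilon)\ge0$, the chain (4) is unchanged.

## B Independent templates: Theorem 2

This appendix applies Lemma 3 to Gaussian data. Nothing in it is needed for Thm. 1.

### B.1 Auxiliary results

**A Gaussian variable can hide a sign.** We use the standard maximal coupling (Lindvall, 1992). Let $\phi_{\pm1}$ be the densities of $N(\pm1,16)$, and put $g:=\min\{\phi_{1},\phi_{-1}\}$. Then

$$q:=1-\int g=\mathbb P\{|N(0,1)|\le1/4\}\le\frac1{2\sqrt{2\pi}}<\frac14.$$

Draw independent variables $A_0$, $A_{1}$, $A_{-1}$ with densities $g/(1-q)$, $(\phi_{1}-g)/q$, $(\phi_{-1}-g)/q$. Independently, toss a coin that shows heads with probability $q$. Given a sign $s$, output $A_s$ on heads and $A_0$ on tails. The output has law $N(s,16)$, and it uses $s$ only on heads.

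**Tangent covariance.** Put $\lambda:=u_0^\top Su_0$, $C:=(B_0^\top S^{-1}B_0)^{-1}$, and $D:=B_0^\top-bu_0^\top$. Block inversion in the basis $[u_0,B_0]$ gives $C=B_0^\top SB_0-\lambda bb^\top$. Consequently,

$$DSD^\top=C,\qquad S-B_0CB_0^\top=\lambda(u_0+B_0b)(u_0+B_0b)^\top\succeq0.\tag{6}$$

### B.2 Proof of Theorem 2

*Necessity.* Consider any $1\le T\le\tau/(64a^2\sin^2\varepsilon)$. By the spectral theorem, $B_0CB_0^\top=\tau\sum_{j=1}^kv_jv_j^\top$ for mutually orthogonal $v_j\in u_0^\perp$ with $\sum_j\|v_j\|^2=1$. Use these vectors in (3).

Generate independent $Y_j\sim N(\theta_j,16)$ as in Appendix B.1. By (6), the vector $a\sin(2\varepsilon)\sum_jY_jv_j$ has covariance

$$V:=\frac{16a^2\sin^2(2\varepsilon)}{\tau}B_0CB_0^\top\preceq\frac{64a^2\sin^2\varepsilon}{\tau}S\preceq\frac ST.$$

Adding an independent $G\sim N(0,S/T-V)$ gives

$$Z:=a\cos(2\varepsilon)\,u_0+a\sin(2\varepsilon)\sum_jY_jv_j+G\sim N(au_\theta,S/T).$$

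Next draw an independent dataset $(z^0_{it})$ from the template model with Gaussian effects and errors and mean zero. Let $\bar z^0$ be its overall average. We have $\operatorname{Cov}(z^0_{it},\bar z^0)=S/T=\operatorname{Cov}(\bar z^0)$, so the Gaussian residuals $z^0_{it}-\bar z^0$ are jointly independent of $\bar z^0$. Therefore

$$z_{it}:=Z+z^0_{it}-\bar z^0$$

follows the Gaussian template model with mean $au_\theta$. This entire dataset uses $\theta_j$ only when the $j$th coin shows heads. Lemma 3 shows that $T$ templates do not suffice.

*Sufficiency.* Let $u,v\in\mathcal U_\varepsilon$, and put $h:=u-v$ and $w:=u+v$. Membership in the cap gives $u_0^\top w>0$ and $\|B_0^\top w\|\le\tan(2\varepsilon)\,u_0^\top w$. Since $h\perp w$,

$$|u_0^\top h|=\frac{|(B_0^\top h)^\top B_0^\top w|}{u_0^\top w}\le\tan(2\varepsilon)\,\|B_0^\top h\|.$$

Using first $\tan(2\varepsilon)\le1$ and then $\|b\|\tan(2\varepsilon)\le1/2$, we obtain

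$$\|u-v\|\le\sqrt2\,\|B_0^\top h\|\le2\sqrt2\,\|D(u-v)\|.\tag{7}$$

Let $T$ be the right side of (2). Put $x:=(amT)^{-1}\sum_{i,t}z_{it}$ and $\rho:=\sin\varepsilon/\sqrt{32}$. Fix a dense sequence in $\mathcal U_\varepsilon$ and report its first member $v$ with $\|D(x-v)\|<\rho$, abstaining if there is none. By (6),

$$\mathbb E\|D(x-u)\|^2=\frac{\tau}{Ta^2}\le\delta\rho^2,$$

so $\|D(x-u)\|<\rho$ with probability at least $1-\delta$. On this event, density ensures that some $v$ is reported, and $\|D(u-v)\|<2\rho$. Then (7) gives $\|u-v\|<\sin\varepsilon$, and (5) gives $\angle(u,v)\le\varepsilon$. □

### B.3 Scope and implications

Take $m=1$ and $\Gamma=0$. The necessity argument then concerns iid observations from $N(au,\Sigma_b)$, and by Appendix A.3 it also applies to estimation up to sign.

This recovers the selective Gaussian bound of Anonymous (2027, Thm. 4). Put $r:=\sin\varepsilon$, and note that $2\varepsilon\le3r$. Consider a procedure that either abstains or reports an axis together with a claimed bound on the sine of its angular error. Suppose that, for every $u$ within angle $3r$ of $u_0$, it makes a false claim with probability at most $\alpha$ and claims a bound of at most $r$ with probability at least $1-\beta$. It then succeeds up to sign with probability at least $1-\alpha-\beta$. If $\alpha+\beta<1/4$, it follows that $a^2>\tau/(64Tr^2)$.
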